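# When Can Interpolation Converge? Deciding the Existence of Linear-Arithmetic Invariants for Unguarded Affine Loops

Claude

*Autonomous unpublished manuscript*

**Abstract** An interpolating model checker for linear real arithmetic (LRA) can diverge on a safe system for two reasons. It may choose unsuitable interpolants, or LRA may be unable to express any safe inductive invariant. Decomposed Farkas interpolants remove the first cause on some loops of the form `while (*) x := Mx + b`. We show that the two causes can be told apart on every such loop. For arbitrary rational M and b, in any dimension, and for arbitrary semialgebraic sets of initial and error states, it is decidable whether a safe inductive LRA invariant exists. The result extends to acyclic compositions of such loops. The proof decomposes limiting states into components of different orders of magnitude, and gives a sound and complete calculus for the pairs of such states that no invariant separates. We obtain no complexity bound. The loops must be unguarded: with one linear guard, the problem is at least as hard as the Positivity Problem for linear recurrences.

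**Keywords** Model checking · Linear real arithmetic · Craig interpolation · Inductive invariants · Decidability

## 1 Introduction

Model checkers based on Craig interpolation prove safety by assembling an inductive invariant from interpolants. Over LRA, their convergence depends heavily on the interpolation procedure. Blicha, Hyvärinen, Kofroň and Sharygina [3] consider a two-variable affine loop on which Farkas interpolants lead to divergence, and show that decomposing these interpolants gives immediate convergence. They leave open how to recognize which interpolants a verification task needs.

The first part of that question is whether *any* interpolants will do. If the system has a safe LRA invariant, then divergence is a defect of the search. If it has none, then no interpolation procedure or portfolio for LRA can help. A running model checker does not distinguish these situations.

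We give an algorithm that distinguishes them for all unguarded affine loops. An *affine loop program* has locations $1,\dots,k$ and the following data:

- for each location $l$, an affine map $f_l:\mathbb R^n\to\mathbb R^n$ with rational coefficients, which may be applied there any number of times;
- for each location $l$, semialgebraic sets $\mathit{Init}_l$ and $\mathit{Err}_l$;
- for each pair $l<l'$, a semialgebraic transition relation $R_{ll'}$.

Semialgebraic data are given by formulas with rational coefficients. A *safe LRA invariant* consists of sets $J_1,\dots,J_k$, each a Boolean combination of strict and non-strict rational linear inequalities, such that

$$\mathit{Init}_l\subseteq J_l,\qquad f_l(J_l)\subseteq J_l,\qquad R_{ll'}(J_l)\subseteq J_{l'},\qquad J_l\cap \mathit{Err}_l=\emptyset .$$

**Theorem 1** *It is decidable whether an affine loop program has a safe LRA invariant. If it has one, one can be computed.*

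There is no restriction on the dimension, the eigenvalues or the Jordan structure of the updates, or on the size or shape of the invariant. The theorem does not decide safety itself. Already for one loop and one initial state, safety includes the Skolem and Positivity Problems [12].

Existence of an invariant is semi-decidable by enumeration, so the difficulty is to certify non-existence. Our contributions are:

1. a calculus of finite certificates of non-existence, with a soundness proof;
2. a proof that the calculus is complete, from which Theorem 1 follows;
3. a reduction showing that an extension to loops with one linear guard would decide the Positivity Problem.

Sec. 2 gives an example, Sec. 3 discusses related work, and Sec. 4 fixes notation. Sec. 5 introduces the calculus and Sec. 6 proves it complete. Sec. 7 gives the decision procedure, and Sec. 8 concludes.

## 2 Motivation

Take the loop of [3], with a parameter added to its initial state and its assertion:

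```
assume (u >= 0);  x = 0;  y = -u;
while (*) { x = x + y;  y = y + 1; }
assert (y < u + 1 || x >= 0);
```

After $n$ iterations, $y=n-u$ and $x=n(n-1-2u)/2$. If $y\ge u+1$, then $n\ge 2u+1$ and hence $x\ge0$. So the program is safe.

If $u$ is bounded by any constant, the program has a safe LRA invariant. It is the union of finitely many images of the initial set with the set $x\ge0\wedge y\ge0$, which is the decomposed interpolant found in [3].

Without a bound on $u$ there is no such invariant. For very large $u$, the run enters a region where $-x$ is much larger than $u$ and $|y|$. There a fixed finite set of linear inequalities cannot tell how large $-x$ is. An invariant must therefore also admit states with far larger $-x$, and from those states $y$ passes $u+1$ while $x$ is still negative. Example 1 makes this precise.

Thus the problem does not reduce to individual initial states, and the obstacle is not a run of the program. It consists of runs joined by jumps that linear inequalities cannot detect. In general the number of jumps is not bounded in advance, and the main task is to compress them into a finite certificate.

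## 3 Related work

Schindler and Jovanović [14] identified a convergence defect of Farkas interpolants and gave a procedure that converges on certain sequences of queries. Decomposed interpolants [3] address the same defect while retaining the Simplex method. Jhala and McMillan [8] obtain relative completeness by restricting interpolants to growing finite languages. These methods do not recognize that an invariant is missing.

The existence question was raised by Monniaux [10], who recently proved it undecidable for convex polyhedral invariants of programs over linear arithmetic [11]. The closest work to ours is by Fijalkow, Lefaucheux, Ohlmann, Ouaknine, Pouly and Worrell [6]. They prove that existence of a semilinear invariant is undecidable for a loop that chooses between two linear updates. For one update, *one initial point and one error point*, they decide existence of a closed semilinear invariant with algebraic coefficients. We treat arbitrary semialgebraic initial and error sets, and the invariants that LRA tools produce, which are rational and need not be closed. To our knowledge, decidability was unknown even for polyhedral initial and error sets.

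Almagor, Chistikov, Ouaknine and Worrell [1] allow a semialgebraic error set, but they start from a single point and use the larger class of o-minimal invariants. For one initial point and one inequality as the property, polyhedral invariants are closely related to the positive rational sequences characterized by Soittola [16].

Several ideas in our proof come from elsewhere. The normal form of Sec. 5 is the classical description of orderings of a rational vector space [13]. Chains follow Conley's theory of pseudo-orbits [4], and Lemma 8 is an elementary form of Selgrade's decomposition [15]. Pseudo-orbits with small additive errors are studied algorithmically in [5], whereas our jumps may be arbitrarily large. Lemma 6 is modeled on the Budan–Fourier argument. The incompatibility of polygons with irrational rotations is also central to [6].

## 4 Preliminaries

*Linear algebra.* Let $F\subset\mathbb R$ be a number field. The case of interest is $F=\mathbb Q$, but the proof passes to finite extensions. Let $V$ be a real vector space of dimension $d$ with a fixed basis, so that we can speak of functionals, subspaces and maps defined over $F$. Subspaces and quotients over $F$ are again such spaces, and we give each a Euclidean norm. The least $F$-subspace containing $X$ is $\operatorname{hull}(X)$.

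Fix a linear map $M:V\to V$ over $F$. A *stable* subspace is an $F$-subspace $W$ with $MW\subseteq W$. A *conic set* is a Boolean combination of homogeneous linear inequalities over $F$, whose functionals are its *atoms*. Conic sets are closed under linear images and preimages over $F$. An *invariant* is a conic set $J$ with $MJ\subseteq J$.

*Infinitesimals.* We use an ultrapower ${}^*\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$ [7]. We need transfer, induction for internal properties, and *saturation*: countably many internal sets with the finite intersection property have a common element. Saturation has two standard consequences:

- the standard parts of a bounded internal set form a compact set;
- if an internal set is partitioned into two countable intersections of internal sets, then both parts are internal.

We write $a\ll b$ if $|a|\le\varepsilon|b|$ for every real $\varepsilon>0$. The *direction* $z(x)$ of $x\in{}^*V$ is the standard part of $x/|x|$, with $z(0)=0$.

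*Rotations.* Call $M$ *regular* if it is invertible and the numbers $\mu/|\mu|$, for its eigenvalues $\mu$, generate a torsion-free group. Regularity passes to $M^{-1}$, to stable subspaces and to quotients by them.

For regular $M$, let $T$ act as $\mu/|\mu|$ on the generalized eigenspace of $\mu$, and put $A=MT^{-1}$. Both $T$ and $A$ are real polynomials in $M$. The eigenvalues of $A$ are positive, and $E_\rho$ denotes its generalized eigenspace for $\rho$.

Let $G$ be the closure of $\{T^n:n\ge0\}$. By Kronecker's theorem, $G$ is the compact group defined by the multiplicative relations among the $\mu/|\mu|$. Regularity makes it a connected torus. Hence the powers of each $T^e$, $e\ge1$, are dense in $G$.

A basis of the multiplicative relations among algebraic numbers is computable [9]. Thus $G$ is an effectively given semialgebraic set. Also, for any invertible $M$ one can compute $e\ge1$ such that $M^e$ is regular.

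## 5 Decomposed States

The *type* of $x\in{}^*V$ is the function that assigns to each $F$-functional $c$ the sign of $c(x)$. For real vectors $v_1,\dots,v_m$, let $\langle v_1,\dots,v_m\rangle$ be the type of $\sum t_lv_l$, where $0<t_m\ll\dots\ll t_1$. It assigns to $c$ the sign of the first nonzero $c(v_l)$, or zero if there is none.

The type $p$ of $x$ determines whether $x\in{}^*J$, for any conic set $J$. In that case we write $p\in J$. It also determines the type $Mp$ of $Mx$ and the type $p/W$ of $x\bmod W$, for any $F$-subspace $W$. Finally, it determines the direction $z(p)=z(x)$, because $F$-functionals separate rays.

Every type $p$ has a *normal form*. Put $W_0=0$. As long as $p/W_{l-1}$ is nonzero, let $v_l$ represent the direction of $p/W_{l-1}$, and put $W_l=\operatorname{hull}(W_{l-1},v_l)$. This yields the *flag* $W_1\subsetneq\dots\subsetneq W_m$ of $p$.

**Lemma 1** *A point $y$ has type $p$ if and only if $y\in{}^*W_m$ and, for each $l$, the direction of $y\bmod W_{l-1}$ is that of $v_l$. In particular, $p=\langle v_1,\dots,v_m\rangle$.*

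*Proof* Necessity holds by construction. Conversely, let $c$ be an $F$-functional. If $c$ vanishes on $W_m$, then $c(y)=0$. Otherwise, let $l$ be least such that $c$ is nonzero on $W_l$. Then $c$ factors through $V/W_{l-1}$ and $c(v_l)\ne0$, so $c(y)$ has the sign of $c(v_l)$. ∎

A type is *full* if $W_m=V$. We use $\langle\cdot,\cdot\rangle$ also for concatenation. If $\pi$ is a full type of an $F$-subspace $W$, then $\langle\pi,r\rangle$ depends only on $\pi$ and $r/W$, so $r$ may be given as a type of $V/W$.

**Definition 1** We write $p\sqsubseteq q$ if every invariant containing $p$ contains $q$.

Our aim is a finite description of this preorder. Until Sec. 7, $M$ is regular.

### 5.1 Stationary Types and Limits

**Definition 2** A type is *stationary* if every $W_l$ in its flag is stable and every $v_l$ is an eigenvector of $A$ on $V/W_{l-1}$. The eigenvalues $\rho_1,\dots,\rho_m$ are its *rates*, and $\rho(p)=\rho_1$.

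Quotients of stationary types by stable subspaces are stationary. For stationary $p$ we have $M^np=\langle T^nv_1,\dots,T^nv_m\rangle$, which is again stationary.

So, on a given finite set of atoms, $M^np$ agrees with $p$ whenever $T^n$ is close enough to the identity. We call such $n\ge1$ *return times*. There are infinitely many. Their greatest common divisor is 1, because $\{T^{1+ke}:k\ge0\}$ is dense in $G$ for each $e\ge1$.

For a real vector $v\ne0$, let $v^\infty=\lim A^nv/|A^nv|$. Explicitly, take the largest $\rho$ for which $v$ has a nonzero component $v_\rho\in E_\rho$. Then $v^\infty$ is the direction of the last nonzero vector $(A-\rho)^kv_\rho$.

**Definition 3** A stationary type $q$ with normal form $(W_l,v_l)_{l\le m}$ is a *forward limit* of $p$ if $p/W_m$ is zero and there is $g\in G$ such that each $v_l\bmod W_{l-1}$ is a positive multiple of $g\,z(p/W_{l-1})^\infty$. A *backward limit* is a forward limit for $M^{-1}$.

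**Lemma 2** *Every type $p$ has a forward limit. For each forward limit $q$ there is a sequence $n_k\to\infty$ such that each $F$-functional eventually has the same sign on $M^{n_k}p$ as on $q$. Moreover, if $W$ is stable and $p/W$ is nonzero, then $\rho(q/W)$ is the largest $\rho$ for which $z(p/W)$ has a nonzero $E_\rho$-component.*

*Proof* Put $W_0=0$. While $p/W_{l-1}$ is nonzero, let $u_l=z(p/W_{l-1})^\infty$, and let $W_l/W_{l-1}$ be the least stable subspace containing $u_l$.

The vector $M^nu_l$ is a positive multiple of $T^nu_l$, so $Gu_l$ has hull $W_l/W_{l-1}$. For each nonzero $F$-functional $c$ on this space, the analytic function $g\mapsto c(gu_l)$ on the connected torus $G$ therefore has a nowhere dense zero set. By Baire's theorem, some $g$ avoids these sets for all $c$ and $l$. Then $\langle gu_1,\dots,gu_m\rangle$ is a forward limit.

Given any forward limit $q$, choose $n_k\to\infty$ with $T^{n_k}\to g$. The direction of $M^{n_k}p/W_{l-1}$ tends to that of $v_l$. The argument of Lemma 1 then gives the convergence of signs. Convergence of signs implies convergence of directions in every quotient by a stable subspace, which gives the last claim. ∎

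It follows that $p\sqsubseteq q$ for each forward limit $q$ of $p$, and that $q\sqsubseteq p$ for each backward limit $q$ of $p$. A stationary type is its own forward and backward limit. A type fixed by $M$ equals its limits and so is stationary.

Suppose that $M=\lambda(I+N)$ with $\lambda>0$ and $N$ nilpotent. The factor $\lambda$ affects neither types nor invariants, so we always take $\lambda=1$. Write $w(p)=z(Np)$. A stationary flag satisfies $NW_l\subseteq W_{l-1}$. Hence

$$c(Nx)\ll c(x)\quad\text{for every } F\text{-functional } c \text{ and every } x \text{ of stationary type.}\tag{1}$$

### 5.2 Rules for Inseparability

We define a relation $\vdash$ on stationary types, simultaneously for all $F$, $V$ and regular $M$. It is the least transitive relation closed under the following rules. All types related by $\vdash$ are required to be stationary.

- **Link.** If $p$ is a backward limit and $q$ a forward limit of the same type, then $p\vdash q$.
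- **Reversal.** If $q\vdash p$ for $M^{-1}$, then $p\vdash q$ for $M$.
- **Restriction.** Let $K\supseteq F$ be a real number field and $E\subseteq V$ a subspace stable over $K$. If two tuples of vectors in $E$ give types related by $\vdash$ in $E$ over $K$, then their types in $V$ over $F$ are related by $\vdash$.
- **Product.** Let $W$ be stable. If $\pi\vdash\pi'$ for full types of $W$, and $r\vdash r'$ in $V/W$, then $\langle\pi,r\rangle\vdash\langle\pi',r'\rangle$.
- **Rotation.** Let $p$ be full, with all rates equal to $\rho$. Let $\Pi$ be a real $M$-invariant plane on which $M$ has non-real eigenvalues of modulus $\rho$. If $y\in\Pi$ and $\operatorname{hull}(y)=\operatorname{hull}(\Pi)$, then $p\vdash\langle y,p\rangle$.
- **Drift.** Let $M=I+N$ with $N$ nilpotent, and let $Y\subseteq\ker N$ be a nonzero $F$-subspace. Let $p,r_1,\dots,r_e$ be stationary, with $e\ge0$ and
$$p/Y\vdash r_1/Y\vdash\dots\vdash r_e/Y\vdash\bar q .$$
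Let $u=a\,z(p)+\sum_l\alpha_l\,w(r_l)$, where all coefficients are non-negative and all summands lie in $Y$. If $\operatorname{hull}(u)=Y$, then $p\vdash\langle u,\bar q\rangle$.

Link makes $\vdash$ reflexive.

*Example 1* Homogenize the program of Sec. 2 with a coordinate $h=1$. Then $Ne_h=e_y$, $Ne_y=e_x$ and $Ne_x=Ne_u=0$. An initial state with infinite $u$ has type $\langle e_u-e_y,e_h\rangle$, whose forward limit is
$$p=\langle-e_x,\ e_u-e_y,\ e_y,\ e_h\rangle .$$
Modulo $e_x$, Drift with $Y=\operatorname{span}(e_u,e_y)$ adds a positive multiple of $e_y$ to $e_u-e_y$. Product then gives
$$p\vdash\langle-e_x,\ e_u+\sqrt2\,e_y,\ e_h\rangle .$$
The right side is the type of the error state $(x,y,u)=(-t^2,\sqrt2\,t,t)$, for positive infinite $t$. By the next theorem, the program has no safe LRA invariant.

### 5.3 Soundness

**Theorem 2** *If $p\vdash q$, then $p\sqsubseteq q$.*

We need two lemmas.

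**Lemma 3** *Let $p\sqsubseteq q$ with $q$ stationary. Let $J\ni p$ be a conic set such that $M^nJ\subseteq J$ for a set of positive integers $n$ with greatest common divisor 1. Then $q\in J$.*

*Proof* The inclusion holds for all $n\ge n_0$, for some $n_0$. Thus $\bigcup_{n\le n_0}M^nJ$ is an invariant, and it contains $q$. Hence $M^nq\in J$ for all $n\ge n_0$. Take $n$ to be a return time of $q$. ∎

Fix nonzero linear forms $c_1,\dots,c_k$ on the plane. Call a set *polygonal* if, up to a null set, it is a Boolean combination of $k$ half-planes $c_i>b_i$, with $b_i\in[-\infty,\infty]$.

**Lemma 4** *Let $R$ be a rotation of infinite order. Let $P_0,P_1,\dots$ be polygonal, with $RP_n\subseteq P_{n+1}$ and $P_0$ of positive area. Then the area of $D\setminus P_n$ tends to zero for every disc $D$.*

*Proof* In each disc centered at the origin, the area of $P_n$ is nondecreasing in $n$. By a diagonal argument, choose $n_j\to\infty$ so that, for every $t\ge0$, the Boolean function describing $P_{n_j+t}$ is eventually constant and its thresholds converge.

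The limits $Q_t$ are polygonal, and $R^tQ_0\subseteq Q_t$ up to a null set. The two sides have equal area in every centered disc, so they agree up to a null set. An edge separating $Q_0$ from its complement would give edges of the sets $Q_t$ in infinitely many directions, but only $k$ directions are available. So $Q_0$ has no such edge. Since it has positive area, its complement is null. ∎

*Proof of Theorem 2* We check that $\sqsubseteq$ is closed under the rules. Link follows from Lemma 2. Reversal holds because the complement of an invariant for $M$ is an invariant for $M^{-1}$. Restriction holds because $J\cap E$ is an invariant over $K$ whenever $J$ is one over $F$. For the other rules, let $J$ be an invariant containing the left side of the conclusion.

*Product.* In $J$, evaluate on $\pi$ every atom that is nonzero on $W$. This gives a conic set $J'\subseteq V/W$ that contains a type $r''$ exactly when $\langle\pi,r''\rangle\in J$. For each return time $n$ of $\pi$ we have $M^nJ'\subseteq J'$. Lemma 3 gives $\langle\pi,r'\rangle\in J$.

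Next, evaluate on $r'$ the atoms that vanish on $W$, restrict the other atoms to $W$, and take the closure of the interior. The resulting conic set $J''\subseteq W$ contains a full type $\sigma$ exactly when $\langle\sigma,r'\rangle\in J$. Real points of full type are dense in $J''$, so $M^nJ''\subseteq J''$ for each return time $n$ of $r'$. Lemma 3 gives $\langle\pi',r'\rangle\in J$.

*Rotation.* Let $p=\langle v_1,\dots,v_m\rangle$ be in normal form, and let $l_0$ be least with $\Pi\subseteq W_{l_0}$. Put $R=M/\rho$. By regularity, $R$ acts on $\Pi$ as a rotation of infinite order, for a suitable inner product. For $l\le l_0$, define
$$P^l_n=\{\eta\in\Pi:\ \langle R^nv_1,\dots,R^nv_l+\eta,\dots,R^nv_m\rangle\in J\}.$$
Invariance of $J$ gives $RP^l_n\subseteq P^l_{n+1}$.

An atom $c$ that vanishes on $\Pi$, or is nonzero on $W_{l-1}$, has the same sign on the displayed type as on $M^np$. Any other atom has the sign of $c(T^nv_l)+c(\eta)$, except on a line. So the sets $P^l_n$ are polygonal, and they converge locally in measure to $P^l_0$ as $T^n\to I$. By Lemma 4, if $P^l_0$ has positive area, then its complement is null.

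The set $P_0^{l_0}$ contains a neighborhood of 0, since atoms of the second kind satisfy $c(v_{l_0})\ne0$. Call $\eta\in\Pi$ *generic* if $c(\eta)\neq0$ for every atom $c$ that is nonzero on $\Pi$. Suppose that $P_0^l$ has null complement. Then it contains all large multiples of each generic $\eta$, which means that
$$\langle v_1,\dots,v_{l-1},\eta,v_l,\dots,v_m\rangle\in J .$$
If $l>1$, comparing signs of atoms shows that $P_0^{l-1}$ contains all small generic $\eta$, so it has positive area. Descending to $l=1$ gives $\langle\eta,p\rangle\in J$ for all generic $\eta$. The vector $y$ of the rule is generic.

*Drift.* For $v\in Y$, let $J_v$ be obtained from $J$ by evaluating at $v$ every atom that is nonzero at $v$. Then $r\in J_v$ exactly when $\langle v,r\rangle\in J$. Since $Mv=v$, both $J_v$ and its projection $\bar J_v\subseteq V/Y$ are invariants. We claim that, for stationary $r$ and $\alpha\ge0$ with $\alpha w(r)\in Y$,

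$$r/Y\in\bar J_v\quad\Longrightarrow\quad r/Y\in\bar J_{v+\alpha w(r)}.\tag{2}$$

This claim suffices. We have $p/Y\in\bar J_{az(p)}$, and applying the premises and (2) alternately gives $\bar q\in\bar J_u$. Since $\operatorname{hull}(u)=Y$, this says that $\langle u,\bar q\rangle\in J$.

To prove (2), assume that $\alpha w(r)\ne0$. Choose a type $\langle v_1,\dots,v_m\rangle\in J_v$ projecting to $r/Y$. Its image under $N$ is $Nr$, because $Y\subseteq\ker N$. Let $b$ be least with $Nv_b\ne0$, and rescale $v_b$ so that $Nv_b=\alpha w(r)$.

Take an infinite integer $n$. Put $t_l=(\log n)^{b-l}$ for $l\le b$, put $t_l=n^{-d(l-b)}$ for $l>b$, and let $x=\sum t_lv_l$. The point $x+nv$ lies in ${}^*J$. Hence so does
$$x'=M^n(x+nv)=n\big(v+\alpha w(r)\big)+x+\sum_{l>b}\ \sum_{k=1}^{d-1}\binom nk t_l\,N^kv_l .$$
If $v+\alpha w(r)$ is nonzero, it gives the direction of $x'$. If it is zero, we use $J_0=J$. In both cases the type of $x'$ lies in $J_{v+\alpha w(r)}$.

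It remains to show that $x'\bmod Y$ has type $r/Y$. Stationarity of $r/Y$ gives $N^kv_l\in Y+\operatorname{hull}(v_1,\dots,v_{l-1})$ for all $k\ge1$. Let $c$ be an $F$-functional vanishing on $Y$. If $c$ vanishes on every $v_l$, then $c(x')=0=c(x)$. Otherwise, let $l_1$ be least with $c(v_{l_1})\neq0$. Only terms with $l>\max(b,l_1)$ contribute to $c$ of the double sum, and each contribution is $O(t_{l_1}/n)$. So $c(x')$ and $c(x)$ have the same sign. ∎

## 6 Finding Derivations

**Theorem 3** *Let $M$ be regular, and let $p,q$ be arbitrary types. Then $p\sqsubseteq q$ if and only if either $q=M^np$ for some $n\in\mathbb N$, or $p'\vdash q'$ for a forward limit $p'$ of $p$ and a backward limit $q'$ of $q$.*

Sufficiency follows from Lemma 2 and Theorem 2. For necessity, we first obtain a run with infinitely many jumps. We then compress it, first for unipotent maps and then in general.

### 6.1 Chains

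Write $x\sim y$ if $z(x\bmod W)=z(y\bmod W)$ for every stable $W$. This equivalence is preserved by $M^{\pm1}$, and it holds whenever $x$ and $y$ have the same type. Conversely, if $x\sim y$ and $x$ has stationary type, then $y$ has the same type by Lemma 1.

A *chain* is an internal sequence $x_i,\dots,x_j$ with $x_{s+1}\sim Mx_s$ for all $s$. We denote the type of $x_s$ by $p_s$ and its direction by $z(s)$. Chains project to chains in quotients by stable subspaces, and a reversed chain is a chain for $M^{-1}$.

A *segment* is a chain with stationary end types. It is *good* if $p_i\vdash p_j$, and *bad* otherwise.

**Lemma 5** *If $j-s$ is infinite, then there are arbitrarily small infinite $n$ such that $p_{s+n}$ is a forward limit of $p_s$.*

*Proof* Fix a forward limit with normal form $(W_l,v_l)_{l\le m}$, and fix an infinite bound $H\le j-s$. For each integer $k\ge1$, consider these internal conditions on $n$:

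- $k<n\le H$ and $x_{s+n}\in{}^*W_m$;
- for each $l$, the normalization of $x_{s+n}\bmod W_{l-1}$ is within $1/k$ of that of $v_l$.

For finite $n$ we have $x_{s+n}\sim M^nx_s$, so by Lemma 2 any finitely many of the conditions are satisfiable. Saturation and Lemma 1 finish the proof. ∎

In a segment, a time at finite distance from an end already has stationary type. Lemma 5 and its reverse therefore give, for every time $s$ of a segment, times $s^-\le s\le s^+$ whose types are a backward and a forward limit of $p_s$.

To *cut at $s$* is to replace $[i,j]$ by the segments $[i,s^-]$ and $[s^+,j]$. By Link, cutting a bad segment leaves at least one bad piece.

**Proposition 1** *Every segment is good.*

*Proof of Theorem 3 from Proposition 1* Let $p\sqsubseteq q$. A finite set of $F$-functionals partitions $V$ into cells of constant signs. Draw an edge $C\to C'$ whenever $MC$ meets $C'$. The union of the cells reachable from the cell of $p$ is an invariant, so it contains $q$.

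Take such a path for each member of an increasing sequence of finite sets exhausting the $F$-functionals. The ultraproduct of witnesses for these paths is an internal sequence $x_0,\dots,x_H$ with $p_0=p$, $p_H=q$ and $p_{s+1}=Mp_s$.

If $H$ is finite, then $q=M^Hp$. Otherwise, Lemma 5, applied at both ends, gives a segment from a forward limit of $p$ to a backward limit of $q$. ∎

### 6.2 Unipotent Maps

In this subsection $M=I+N$, with $N$ nilpotent. Put $w(s)=z(Nx_s)$.

For an $F$-functional $c$, let $a_k(s)=c(N^kx_s)$. The common kernel of the functionals $cN^k$ is stable. So the vector $(a_0,a_1,\dots)$ at time $s+1$ has the same direction as $(a_0+a_1,a_1+a_2,\dots)$ at time $s$. Internal induction gives two facts on any interval of times.

**(F1)** If $a_1,a_2,\dots$ vanish throughout, then $a_0$ has constant sign.

**(F2)** Suppose that $a_1$ has constant nonzero sign and $a_k\ll a_1$ for $k\ge2$. Then $\varphi_s=a_0(s)/a_1(s)$ satisfies $\operatorname{st}\varphi_{s+1}=\operatorname{st}\varphi_s+1$ in $[-\infty,\infty]$. Hence, for each real $b$, once $\varphi_s>b$ holds it continues to hold.

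**Lemma 6** *Let $\Phi$ be a finite set of $F$-functionals. Finitely many cuts divide any segment into pieces on each of which every $c\in\Phi$ has constant sign and satisfies $c(Nx_s)\ll c(x_s)$.*

*Proof* Close $\Phi$ under $c\mapsto cN$, and treat $c$ after $cN$. On each piece obtained so far, the hypothesis of (F1) or of (F2) holds for $c$. In the first case there is nothing to do. The same is true in the second case if every $\varphi_s$ is infinite.

Otherwise, cut at a time $s$ where $\varphi_s$ is finite. By (1), $\varphi$ is infinite at $s^-$ and at $s^+$. By (F2), it is negative infinite up to $s^-$ and positive infinite from $s^+$ on. ∎

Apply the lemma to the coordinates, to the functionals of a fine arrangement, and to their compositions with $N$. We obtain pieces on which $z(s),w(s)\in\ker N$, and on which the values of $z$ and of $w$ have diameter less than any prescribed $\varepsilon>0$.

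If $Nx_s=0$ throughout a piece, then its end types are equal by (F1), and the piece is good. On the other pieces, $z(s)$ and $w(s)$ are unit vectors.

Reversing time replaces $w$ by $-w$. So we may assume that the inner product of $z$ and $w$ is non-negative at some time of the piece. For $\varepsilon=1/10$, the inner product with the sum of these two vectors is then a functional $\ell$ that is positive on all $z(s)$ and all $w(s)$.

Call a segment *slow* if all $z(s),w(s)$ lie in $\ker N$ and some functional $\ell$ is positive on all of them. It remains to show that slow segments are good.

On a slow segment, $z(s+1)=z(s)$ and $w(s+1)=w(s)$. The second equality uses the stable subspace $\ker N$. By saturation, cuts can therefore be chosen so that $z$ and $w$ are constant on $[s^-,s^+]$. We always choose them this way.

**Lemma 7** *On a slow segment, suppose that all $z(s)$ lie in a real subspace $L$. Let $C[s,t]$ be the convex cone generated by those values of $w$ on $[s,t]$ that lie in $L$. Then, for $s\le t$,*
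$$z(t)\in a\,z(s)+C[s,t]\quad\text{for some } a\ge0 .$$
*If $z\ne w$ at every time in $[s,t]$, then one can take $a>0$.*

*Proof* We may enlarge $[s,t]$ to the segment $[s^-,t^+]$. Let $X$ be the compact set of values of $w$ on it.

*Step 1: a real functional $c$ that is negative on $z(s)$ and on $X$ is negative on $z(t)$.* The hypothesis is open in $c$. If the conclusion failed, we could therefore take $c$ over $F$ with $c(z(t))>0$. Then (F2) applies with $a_1<0$. Since $\varphi_s>0$, we get $\varphi_t>0$. Thus $c(x_t)<0$, a contradiction.

*Step 2: negativity on $z(s)$ and on $X\cap L$ suffices.* Choose $\varepsilon>0$ such that $c$ is negative on all points of $X$ within $2\varepsilon$ of $L$. By Lemma 6, cut into pieces on which $w$ has diameter less than $\varepsilon$. If $c$ is negative on all values of $w$ on a piece, Step 1 applies to that piece.

Otherwise, some value of $w$ on the piece is farther than $2\varepsilon$ from $L$. Then some functional $c'$ vanishing on $L$ is less than $-\varepsilon$ on all these values. Apply Step 1 to $c+bc'$ with $b$ large. In either case, negativity of $c(z)$ passes through the piece. It also passes across the cuts, and so reaches $t$.

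*Step 3.* The compact set $\{z(s)\}\cup(X\cap L)$ lies in $\{\ell>0\}$, so it generates a closed cone. If $z(t)$ were outside this cone, a separating functional, perturbed by a small multiple of $\ell$, would contradict Step 2. This proves the first claim.

If $z\ne w$ throughout, saturation gives a real $\delta\in(0,1)$ with $|z-w|\ge\delta$ throughout. Cut into pieces $[s',t']$ on which $w$ has diameter less than $\delta$. The unit vectors of $C[s',t']$ lie in the open spherical cap of radius $\delta$ about $w(t')$, and $z(t')$ does not. So $a>0$ on each piece. Composing the pieces proves the second claim. ∎

**Proposition 2** *If $M$ is unipotent, then every segment is good.*

*Proof* We use induction on $\dim V$. The premises of each use of Drift below come from segments in a proper quotient, so they hold by induction.

Let $L[s,t]$ be the real span of the values of $z$ on $[s,t]$. Suppose that there is a bad slow segment. Choose one, $[i,j]$, for which $L=L[i,j]$ has least dimension. Every bad subsegment then has span $L$ as well.

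If $\dim L=1$, then $z$ is constant, and Drift with $e=0$ shows that the segment is good. So $\dim L\ge2$. Call a time $s$ *aligned* if $z(s)=w(s)$.

*Claim. Every bad subsegment $[i',j']$ contains a time $k$ such that $L[i',k]=L[k,j']=L$ and no time in $[k,j']$ is aligned.*

To prove the claim, define two subsets of $[i',j']$:
$$X_1=\{k: L[i',k]\ne L,\text{ or }[k,j']\text{ contains an aligned time}\},\qquad X_2=\{k:L[k,j']\ne L\}.$$
The set $X_1$ is downward closed and contains $i'$. The set $X_2$ is upward closed and contains $j'$.

Both are countable intersections of internal sets. Indeed, let $L'$ be the largest of the nested proper subspaces $L[i',k]$. Then $L[i',k]\ne L$ says that, for every $n$, all normalized $x_s$ with $s\in[i',k]$ are within $1/n$ of $L'$. The set $X_2$ is described in the same way. The presence of an aligned time says that the internal minimum distance between the normalizations of $x_s$ and $Nx_s$ is less than every $1/n$. The two parts of $X_1$ are nested, so $X_1$ equals one of them.

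If the claim fails, then $X_1$ and $X_2$ cover $[i',j']$. Were they disjoint, both would be internal, so $X_1$ would have a last element $k$, with $k+1\in X_2$. But $z(k)=z(k+1)$ would then put $k$ in $X_2$. So there is some $k\in X_1\cap X_2$.

If $L[i',k]\neq L$, cutting at $k$ leaves two segments of smaller span, and both are good. Otherwise, cut at an aligned time $s\ge k$. The segment $[s^+,j']$ has smaller span and is good. The segment $[i',s^-]$ is good by Drift with $Y=\operatorname{hull}(z(s))$, $a=0$, $e=1$ and $r_1=p_{s^-}$. In both cases $[i',j']$ is good, a contradiction. This proves the claim.

Apply the claim to $[i,j]$, cut at the time obtained, and apply the claim again to a bad piece. Whichever piece is bad, we get times $i\le h\le k\le j$ such that
$$L[h,k]=L[k,j]=L,\qquad\text{and no time in }[h,j]\text{ is aligned.}$$
Replacing $k$ by $k^+$, we may assume that $p_k$ is stationary. Consider two convex cones in $L$:
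$$C_+=\mathbb R_{\ge0}\,z(i)+C[i,k],\qquad C_-=\mathbb R_{\ge0}\,z(j)-C[k,j].$$

For $s\in[h,k]$, Lemma 7 gives $z(s)\in C_+$ and $z(k)\in a\,z(s)+C_+$ with $a>0$. A functional that is non-negative on $C_+$ and zero at $z(k)$ thus vanishes on all these $z(s)$, and hence on $L$. So $z(k)$ is interior to $C_+$ in $L$.

Likewise, for $s\in[k,j]$, Lemma 7 gives $z(s)\in C_-$ and $z(k)\in a\,z(s)+C_-$ with $a>0$. So $z(k)$ is also interior to $C_-$.

Countably many proper subspaces cannot cover an open subset of $L$. Hence there is $u\in C_+\cap C_-$ whose hull is $Y=\operatorname{hull}(L)\subseteq\ker N$. Write
$$u=a\,z(i)+\sum_{l=1}^e\alpha_l\,w(s_l)$$
with non-negative coefficients, $w(s_l)\in L$ and $i\le s_1\le\dots\le s_e\le k$. Every value of $w$ on $[i,k]$ is attained at a time of stationary type, so we may take the $p_{s_l}$ stationary.

Drift gives $p_i\vdash\langle u,p_k/Y\rangle$. Since $u\in C_-$, the same argument for $M^{-1}$, followed by Reversal, gives $\langle u,p_k/Y\rangle\vdash p_j$. Thus $[i,j]$ is good, a contradiction. ∎

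### 6.3 Derivations in the Presence of Several Eigenvalues

We return to an arbitrary regular $M$. If one point of a segment is zero, then all are zero by internal induction, and the segment is good. For other segments, growth rates can only increase.

**Lemma 8** *On a segment with nonzero end types $p$ and $q$, each $z(s)$ has nonzero components only in spaces $E_\sigma$ with $\rho(p)\le\sigma\le\rho(q)$. If $\rho(p)\le\tau<\rho(q)$, then some $z(s)$ has nonzero components both for some $\sigma\le\tau$ and for some $\sigma>\tau$.*

*Proof* For any threshold $\tau$, write $x=x'+x''$, with $x'\in\bigoplus_{\sigma\le\tau}E_\sigma$ and $x''\in\bigoplus_{\sigma>\tau}E_\sigma$. For suitable norms on these two spaces, the ratio $\psi(x)=|x''|/|x'|\in[0,\infty]$ satisfies $\psi(Mx)\ge\theta\,\psi(x)$, with a real $\theta>1$.

The ratio depends continuously on the direction. So, for each real $b>0$, the condition $\psi(x_s)>b$ persists once it holds. If $\tau<\rho(p)$, the ratio is therefore infinite throughout. If $\tau\ge\rho(q)$, it is infinitesimal throughout. This proves the first claim.

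For the second, take the last $s$ with $\psi(x_s)\le1$. This value is not infinitesimal, since otherwise the next value would be infinitesimal too. ∎

*Proof of Proposition 1* We use induction on $\dim V$.

*Step 1: making the rates agree.* Let $p$ be nonzero and stationary, and put $\rho=\rho(p)$. Let $W^+(p)$ be the largest member $W_l$ of its flag with $\rho_1,\dots,\rho_l\le\rho$. Define $W^-(p)$ in the same way with $\ge$.

Then $W^+(p)$ is the least stable $W$ such that $p/W$ is zero or $\rho(p/W)>\rho$. It clearly has this property. If $W$ does not contain $W^+(p)$, the first $v_l$ outside $W$ shows that $\rho(p/W)=\rho_l\le\rho$. The symmetric statement holds for $W^-(p)$.

Consider a segment from $p$ to $q$. Lemma 8 gives $\rho(p)\le\rho(q)$. When equality holds, Lemma 8 applied in quotients gives $W^+(q)\subseteq W^+(p)$ and $W^-(p)\subseteq W^-(q)$. Hence the *height*
$$\big(\rho(p),\ \dim W^-(p)-\dim W^+(p)\big)$$
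is lexicographically nondecreasing along segments. It ranges over a finite set.

If the heights of $p$ and $q$ differ, we can cut so that $p_{s^-}$ has lower height than $q$ and $p_{s^+}$ has greater height than $p$. There are three cases.

- If $\rho(p)<\rho(q)$, cut at the time given by Lemma 8 for $\tau=\rho(p)$. Lemma 2 and its reverse give $\rho(p_{s^-})\le\tau<\rho(p_{s^+})$.
- Suppose that $\rho(p)=\rho(q)=\rho$ and $W=W^+(q)\subsetneq W^+(p)$. Then $\rho(p/W)\le\rho<\rho(q/W)$. Cut at the time given by Lemma 8 in $V/W$ for $\tau=\rho$. Now $\rho(p_{s^-}/W)\le\rho<\rho(p_{s^+}/W)$. So $W^+(p_{s^-})\supsetneq W$ and $W^+(p_{s^+})=W$.
- The case in which $W^-$ differs is symmetric.

Repeating this reduces the proposition to segments whose ends $p,q$ have the same $\rho$, $W^+$ and $W^-$.

Put $W=W^+\cap W^-$. This is a nonzero member of both flags, and all rates up to $W$ equal $\rho$. For every stable $W'\subsetneq W$ we thus have $\rho(p/W')=\rho(q/W')=\rho$. By Lemma 8,

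$$z(x_s\bmod W')\text{ is nonzero and lies in the image of }E_\rho,\quad\text{for all } s.\tag{3}$$

*Step 2: the case $W\ne V$.* The space $W$ equals $W^+$ or $W^-$. By Lemma 8, no $z(x_s\bmod W)$ has a nonzero $E_\rho$-component. If the direction in (3) had a nonzero image in $V/W$, that image would be a positive multiple of $z(x_s\bmod W)$, which is impossible. So the direction in (3) lies in $W/W'$.

Let $P$ be any linear projection of $V$ onto $W$. Then $Px_s$ and $x_s$ have the same direction modulo every stable $W'\subsetneq W$. Hence $(Px_s)$ is a chain in $W$. By Lemma 1, its end types are the initial parts of the normal forms of $p$ and $q$, which are full stationary types of $W$.

By induction, this segment and the segment $(x_s\bmod W)$ are good. Product gives $p\vdash q$.

*Step 3: $W=V$, and $M$ has a non-real eigenvalue of modulus $\rho$.* Both $p$ and $q$ are full, with all rates equal to $\rho$. Choose a plane $\Pi$ for this eigenvalue, and choose $y\in\Pi$ whose hull is the stable subspace $Y=\operatorname{hull}(\Pi)$. By induction, $p/Y\vdash q/Y$. Rotation, Product and reversed Rotation give
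$$p\ \vdash\ \langle y,p/Y\rangle\ \vdash\ \langle y,q/Y\rangle\ \vdash\ q .$$

*Step 4: $W=V$, and $M$ has no such eigenvalue.* Regularity excludes $-\rho$, so $\rho$ is the only eigenvalue of this modulus. Thus $Mp=p$ and $Mq=q$. Let $f$ be the minimal polynomial of $\rho$ over $F$. Put $K=F(\rho)$ and $E=E_\rho$, which is a $K$-subspace.

The flag of $p$ satisfies $f(M)W_l\subseteq W_{l-1}$ and ends in $V$. So the characteristic polynomial of $M$ is a power of $f$. It follows that $\dim V=[K:F]\dim E$. It also follows that $\operatorname{hull}(E)=V$, since $V/\operatorname{hull}(E)$ does not have the eigenvalue $\rho$.

Restriction from $F$-functionals on $V$ to $K$-functionals on $E$ is therefore injective. Comparing dimensions over $F$ shows that it is bijective. In particular, every subspace $E'\subseteq E$ that is stable over $K$ equals $W'\cap E$, where $W'=\operatorname{hull}(E')$ is stable over $F$.

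Let $P$ be the spectral projection onto $E$. By (3), $Px_s\sim x_s$. Since $E/E'$ embeds in $V/W'$, the sequence $(Px_s)$ is a chain in $E$ over $K$. Its end points have types $p$ and $q$ over $F$. By the bijection of functionals, their types over $K$ are fixed by $M$ and are therefore stationary.

The map $M/\rho$ is unipotent on $E$. Proposition 2 over $K$, followed by Restriction, gives $p\vdash q$. ∎

## 7 The Decision Procedure

### 7.1 Enumerating Derivations

Derivations involve real vectors, so we enumerate descriptions of them. A *basic condition* is a formula of real arithmetic with algebraic coefficients, together with finitely many requirements that a tuple of its free variables be linearly independent over a given real number field.

**Lemma 9** *Satisfiability of basic conditions is decidable.*

*Proof* The set defined by the formula can be effectively partitioned into finitely many connected semialgebraic analytic manifolds [2, Chs. 5 and 11]. On such a manifold, a linear form either vanishes identically or has a nowhere dense zero set. The independence requirements ask that countably many linear forms be nonzero. By Baire's theorem, they can be met on the manifold exactly when none of these forms vanishes identically on it.

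For each tuple of variables, the real forms vanishing on the manifold make up a subspace. An algebraic basis of it is computable by quantifier elimination. Linear algebra over number fields then decides whether it contains a nonzero vector over the given field. ∎

Call a relation on types *enumerable* if there is a computably enumerable list of basic conditions, with designated tuples of vectors, whose solutions present exactly the tuples of types in the relation. By Lemma 9, nonemptiness of an enumerable relation is semi-decidable.

The statement $\operatorname{hull}(u)=Y$, for a given $Y$, is a basic condition: $u\in Y$, and the coordinates of $u$ in an $F$-basis of $Y$ are linearly independent over $F$. So we can describe the normal form of a presented type by listing the possible flags and the positions at which the hull grows. This expresses equality of types by an enumerable list of basic conditions. Enumerable relations are therefore effectively closed under conjunction, existential quantification and enumerable unions.

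**Lemma 10** *For every linear map $M$ over $F$, the relation $\sqsubseteq$ is enumerable, effectively in $M$.*

*Proof* First let $M$ be regular. Once the flags, subspaces and fields occurring in a derivation are fixed, each side condition is basic. For Link, this uses that $G$ and $v\mapsto v^\infty$ are effectively semialgebraic. Enumerating the finite derivation trees shows that $\vdash$ is enumerable. By Theorem 3, so is $\sqsubseteq$.

Next let $M$ be invertible, with $M^e$ regular. Then $p\sqsubseteq q$ for $M$ exactly when $M^kp\sqsubseteq q$ for $M^e$, for some $0\le k<e$. Sufficiency is clear. For necessity, suppose that for each $k<e$ there is an invariant $J_k$ of $M^e$ containing $M^kp$ but not $q$. Put $J=\bigcap_kM^{-k}J_k$. Then $\bigcup_{k<e}M^kJ$ is an invariant of $M$ containing $p$ but not $q$.

Finally, any $M$ is invertible on $V_1=M^dV$. We claim that $p\sqsubseteq q$ exactly when either $q=M^kp$ for some $k<d$, or $q\in V_1$ and $M^dp\sqsubseteq q$ in $V_1$. Again sufficiency is clear. If neither alternative holds, choose an invariant $J_1\subseteq V_1$ containing $M^dp$ but not $q$. Choose also a conic set $O$ containing $p,\dots,M^{d-1}p$ but not $q$. Put
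$$J=\{x: M^kx\in O\text{ for all }k<d,\text{ and }M^dx\in J_1\}.$$
Then $J_1\cup\bigcup_{k<d}M^kJ$ is an invariant containing $p$ but not $q$. ∎

### 7.2 Proof of Theorem 1

Take $F=\mathbb Q$ and identify a state $x$ with $(x,1)\in\mathbb R^{n+1}$. Each $f_l$ becomes a linear map $M_l$, with preorder $\sqsubseteq_l$. Conic sets restrict to LRA sets on this hyperplane. Conversely, an LRA set $J$ extends to the conic set $\{(hx,h):x\in J,\ h>0\}$. Both operations preserve the conditions on a safe invariant, so we may work with conic sets.

For a semialgebraic set $X$, the set of types realized in ${}^*X$ is enumerable. Indeed, by Lemma 1, a type with normal form $(W_l,v_l)_{l\le m}$ is realized exactly when, for each $\varepsilon>0$, some point of $X\cap W_m$ has direction within $\varepsilon$ of that of $v_l$ modulo $W_{l-1}$, for all $l$. This is a formula of real arithmetic. The same argument applies to the pairs of types realized in a semialgebraic relation.

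An *annotation* is a tuple $(J_1,\dots,J_k)$ of conic sets satisfying all conditions on a safe invariant except possibly those on the error sets. Let $D_l$ be the set of types that lie in $J_l$ for every annotation. There are countably many annotations, and they are closed under finite intersections. By saturation, no safe invariant exists exactly when some $D_l$ contains a type realized in ${}^*\mathit{Err}_l$.

Call $p$ an *entry type* of $l$ if it is realized in ${}^*\mathit{Init}_l$, or if $(r,p)$ is realized in ${}^*R_{l'l}$ for some $l'<l$ and $r\in D_{l'}$. We claim that

$$D_l=\{q:\ p\sqsubseteq_l q\text{ for some entry type }p\text{ of }l\}.\tag{4}$$

The inclusion $\supseteq$ follows by transfer. For the converse, let $q\in D_l$. Take any annotation and any invariant $J$ of $M_l$ that omits $q$. Then
$$\mathit{Init}_l\cup\bigcup_{l'<l}R_{l'l}(J_{l'})\not\subseteq J .$$
Otherwise we could replace $J_l$ by $J$, and all later components by the whole space, and obtain an annotation omitting $q$.

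Annotations are closed under finite intersections, and invariants omitting $q$ are closed under finite unions. So a single term of the displayed union witnesses the non-inclusion for all choices. Saturation then gives a point $y$ outside every invariant that omits $q$, such that either $y\in{}^*\mathit{Init}_l$, or $y$ is an ${}^*R_{l'l}$-successor of a point whose type is in $D_{l'}$. The type $p$ of $y$ is an entry type, and $p\sqsubseteq_lq$. This proves (4).

By (4), Lemma 10 and induction on $l$, every $D_l$ is enumerable. Non-existence of a safe LRA invariant is therefore semi-decidable. The algorithm runs two searches in parallel:

1. Enumerate tuples of LRA formulas, and check by real quantifier elimination whether they form a safe invariant.
2. Enumerate the basic conditions stating that some $D_l$ contains an error type, and test each by Lemma 9.

Exactly one of the searches succeeds. ∎

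For a single loop with update $f$, success of the second search also rules out proofs by $k$-induction in LRA. If $P$ is a safe $k$-inductive invariant, then $\bigwedge_{i<k}P\circ f^i$ is a safe inductive one.

### 7.3 Guarded Loops

The *Positivity Problem* asks, for rational $c$, $M$ and $x_0$, whether $c^{\mathsf T}M^nx_0\ge0$ for all $n$. To our knowledge, its decidability remains open; see [12].

**Proposition 3** *The Positivity Problem reduces to non-existence of a safe LRA invariant for a linear loop whose guard is one linear inequality.*

*Proof* Let $R$ be the plane rotation with cosine $3/5$ and sine $4/5$, which has infinite order. Consider the loop that maps $(x,y)$ to $(Mx,Ry)$ while $c^{\mathsf T}x\ge0$. Its initial set is $\{x_0\}\times[-1,1]^2$, and its error set is $y_1\ge2$. The loop is safe, since $|y|\le\sqrt2$ throughout.

If the guard eventually fails, the reachable set is a finite union of rational polytopes and is itself a safe invariant. Suppose that the guard never fails, and let $J$ be an inductive LRA set containing the initial states. The slices $P_n=\{y:(M^nx_0,y)\in J\}$ satisfy the hypotheses of Lemma 4. So they eventually meet $y_1\ge2$, and $J$ is not safe. ∎

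## 8 Conclusion

For unguarded affine loops and their acyclic compositions, one can decide whether linear real arithmetic is able to prove a given semialgebraic safety property by an inductive invariant. When it is not, there is a finite certificate of this, valid for every choice of LRA interpolants. Both restrictions on the loops matter. A choice between two updates makes the problem undecidable [6], and one linear guard makes it at least as hard as Positivity.

The algorithm is an enumeration, and we have neither bounded its running time nor implemented it. Two natural next questions are the complexity of the problem, and whether a model checker can extract derivations directly from a diverging sequence of counterexamples to induction.
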